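# Porous Sets and Fractional Degrees of Freedom for Single Observation Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One normal observation of unknown variance yields a bounded confidence interval for the mean. The known intervals are built around a single guess, and their length is of order $\sigma$ when the guess is right. We determine which sets of guesses can be used at once. An interval valid at all means can have expected length $O(\sigma)$ uniformly on a set $F$ exactly when $F$ is porous. The best multiplier then grows like a quantile of Student's distribution with $1-\dim_A F$ degrees of freedom, where $\dim_A$ is Assouad dimension. We find the corresponding exponent for every set, dimension and sample size, in a general class of covariance models. For spherical covariances we also find the sharp constant for finitely or countably many guesses, and show that the sets on which the diameter can tend to zero with $\sigma$ are exactly the null sets. All lower bounds hold for arbitrary randomized rules.

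## 1 Introduction and basic result

Let $X\sim\mathcal N(\mu,\sigma^2)$ be the only observation, with both parameters unknown, and let $a$ be a guess at $\mu$ made in advance. For large enough $c$, the interval $X\pm c|X-a|$ has any prescribed level. If the guess is right, the expected length is a fixed multiple of $\sigma$, as though $\sigma$ were known. If it is wrong, the length does not even tend to zero with $\sigma$. It is therefore tempting to make a whole set $F$ of guesses and keep the one that turns out closest:

$$X\pm c\,\operatorname{dist}(X,F).\tag{1}$$

For which $F$ is this legitimate, and can another rule do better?

A possibly randomized confidence set $C$ has *level* $1-\alpha$ if it covers $\mu$ with probability at least $1-\alpha$ at every parameter value, whether or not $\mu\in F$. Throughout, $0<\alpha<1/2$ and $F$ is nonempty. Put

$$W(C,F)=\sup_{\mu\in F,\ \sigma>0}\frac{\mathbb E\operatorname{diam}C}{\sigma},\qquad W_\alpha(F)=\inf\{W(C,F): C\text{ has level }1-\alpha\}.\tag{2}$$

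A set $F\subset\mathbb R$ is *porous* if, for some $\rho>0$, every interval of length $r$ contains a point farther than $\rho r$ from $F$. The *Assouad dimension* $\dim_AF$ is the infimum of those $d$ for which the part of $F$ in any ball of radius $R$ can be covered by $O((R/r)^d)$ balls of radius $r$, uniformly in $0<r<R$.

**Theorem 1.** *Let $F\subset\mathbb R$.*

*(i) $W_\alpha(F)$ is finite if and only if $F$ is porous. In that case*

$$W_\alpha(F)=\alpha^{-1/(1-\dim_AF)+o(1)}\qquad(\alpha\to0),$$

*and the intervals (1) attain this rate.*

*(ii) As $\alpha\to0$, $\ \alpha W_\alpha(F)\to\dfrac{4}{\pi\sqrt e}\,\#F$, where $\#F\le\infty$ is the number of points of $F$.*

*(iii) There is a rule of level $1-\alpha$ whose expected diameter tends to zero with $\sigma$ at every $\mu\in F$ if and only if $F$ has Lebesgue measure zero.*

Thus one may guess every point of the Cantor set, but not every integer.

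Single observation intervals go back to Abbott and Rosenblatt (1962), and were developed by Blachman and Machol (1987), Edelman (1990), and Wall, Boen and Tweedie (2001). The closest work is Portnoy (2017, 2019), who studies minimax rules for the single guess $0$ by a Hunt–Stein reduction and proposes a multivariate set. For his invariant interval with endpoints $c_1X$ and $c_2X$, we have $W(C,\{0\})=(c_2-c_1)\sqrt{2/\pi}$, so (2) extends his length criterion. Later extensions include DasGupta and Portnoy (2024), Wang and Ramdas (2023), Gerard (2026) and He (2026). To my knowledge, all the single observation rules in this literature use one reference point, and the question above has not been raised.

A general $F$ has no symmetry, so invariance is unavailable. Section 2 proves a substitute for the Hunt–Stein reduction and obtains (i) for all dimensions and sample sizes. Section 3 works out examples, one of which corrects the multivariate theorem of Portnoy (2017). Sections 4 and 5 prove general forms of (ii) and (iii).

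## 2 Degrees of freedom

Take $n\ge1$ independent observations from $\mathcal N_p(\mu,n\Sigma)$, scaled so that their mean $X$ is $\mathcal N_p(\mu,\Sigma)$. By Helmert's transformation, the data are equivalent to

$$Y=(X,U_1,\dots,U_{n-1})\in\mathbb R^N,\qquad N=np,$$

where the $U_i$ are $\mathcal N_p(0,\Sigma)$ and all $n$ vectors are independent. Write $P_{\mu,\Sigma}$ for the law of $Y$ and $\sigma^2$ for the largest eigenvalue of $\Sigma$. Identify $z\in\mathbb R^p$ with $(z,0,\dots,0)\in\mathbb R^N$.

A *model* is a nonempty set $\mathcal S$ of positive definite matrices, closed under positive scaling, such that $\Sigma+s^2I\in\mathcal S$ whenever $\Sigma\in\overline{\mathcal S}$ and $s>0$. In particular, $s^2I\in\mathcal S$. The main examples are the *spherical* model $\{\sigma^2I\}$, the *diagonal* model and the *unrestricted* model. The level, and the supremum in (2), now refer to all $\Sigma\in\mathcal S$. We assume that $\operatorname{diam}C$ is measurable, with $\operatorname{diam}\emptyset=0$, and that $\{z\in C\}$ is jointly measurable in $z$, $Y$ and the randomization.

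Let $\mathcal S^*=\overline{\mathcal S}\setminus\{0\}$, and let $\mathcal V$ be the family of ranges of matrices in $\mathcal S^*$. For $F\subset\mathbb R^p$, the analogue of (1) is

$$B_c=\{z:\|z-X\|\le cD\},\qquad D=\operatorname{dist}(Y,F)=\Big(\operatorname{dist}(X,F)^2+\sum\|U_i\|^2\Big)^{1/2}.$$

If $\mu\in F$ then $D\le\|Y-\mu\|$, so

$$W(B_c,F)\le2c\sqrt N.\tag{3}$$

We need the dimension of $F$ along a subspace $V$ of dimension $k\ge1$. A *$V$-cube* is a closed $k$-dimensional cube, of any size and orientation, in a translate of $V$. Call it *occupied* if its distance from $F$ is at most its side. Let $M_V(m)$ be the largest number of occupied cubes obtainable by cutting a $V$-cube into $m^k$ equal subcubes. A cube with an occupied subcube is itself occupied, so

$$1\le M_V(m)\le m^k,\qquad M_V(m_1m_2)\le M_V(m_1)M_V(m_2).\tag{4}$$

Define

$$d_V=\inf_{m\ge2}\frac{\log M_V(m)}{\log m},\qquad \nu_V=n\dim V-d_V,\qquad \nu=\nu(F)=\inf_{V\in\mathcal V}\nu_V.$$

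For $V=\mathbb R^p$, the count $M_V(m)$ is within a constant factor of the largest covering number in the definition of $\dim_AF$ with $R/r=m$. Hence (4) gives $d_{\mathbb R^p}=\dim_AF$.

Every point of an occupied cube is within $1+\sqrt k$ side lengths of $F$. It follows that $d_V<k$ exactly when $F$ is *porous along $V$*: for some $\rho>0$, every $V$-cube of side $r$ has a point farther than $\rho r$ from $F$. For $V=\mathbb R^p$ this equivalence is due to Luukkainen (1998); see also Fraser (2020). Käenmäki, Lehrbäck and Vuorinen (2013) relate Assouad dimension to volumes of neighborhoods, and Lemma 3 below is a Gaussian version of that relation. Similar counts along lines are known in fractal geometry under the name tube dimension.

**Theorem 2.** *Fix $n$, $p$, a model $\mathcal S$ and a set $F\subset\mathbb R^p$.*

*(a) For any rule $C$ of level $1-\alpha$ with $W(C,F)<\infty$, there is a $c$ such that $W(B_c,F)\le W(C,F)$ and $B_c$ has level $1-K\alpha$. The constant $K$ depends only on $N$.*

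*(b) The infimum defining $\nu$ is attained. If $\nu=0$, then $W_\alpha(F)=\infty$.*

*(c) If $\nu>0$, then $W_\alpha(F)<\infty$. For each $\nu'\in(0,\nu)$ there are positive constants $K_1,K_2$, independent of $\alpha$, such that*

$$K_1\alpha^{-1/\nu}\le W_\alpha(F)\le K_2\alpha^{-1/\nu'}\qquad(\alpha\le1/4).$$

*The upper bound is achieved by the balls $B_c$.*

Student's quantile with $\nu$ degrees of freedom has order $\alpha^{-1/\nu}$, which is the reason for the name.

**Proof.** Four lemmas are needed. The first two reduce the statistical problem to the function

$$G(\varepsilon)=\sup\{P_{\mu,\Sigma}(D\le\varepsilon\sigma):\mu\in\mathbb R^p,\ \Sigma\in\mathcal S^*\},$$

and the other two determine its decay.

**Lemma 1.** *For $t\ge1$, $G(t\varepsilon)\le t^NG(\varepsilon)$. The ball $B_c$ misses $\mu$ with probability at most $K_0G(1/c)$, where $K_0$ depends only on $N$. Also,*

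$$G(\varepsilon)\le(1+e^4)\sup_{\mu,\ \Sigma\in\mathcal S^*}P_{\mu,\Sigma}(D\le\varepsilon\sigma,\ \|X-\mu\|\ge\sigma).\tag{5}$$

*Proof.* Let $\Sigma$ have rank $k$. The density of $P_{\mu,\Sigma}$ with respect to $P_{\mu,t^2\Sigma}$ is $t^{nk}\exp\{-(1-t^{-2})q/2\}$. Here $q$ is the quadratic form of $P_{\mu,\Sigma}$ on its support, and $q\ge\|X-\mu\|^2/\sigma^2$. So for $u\ge0$,

$$P_{\mu,\Sigma}(D\le t\varepsilon\sigma,\ \|X-\mu\|\ge u\sigma)\le t^Ne^{-(1-t^{-2})u^2/2}G(\varepsilon).$$

Taking $u=0$ proves the first claim.

If $\mu\notin B_c$ and $j-1\le\|X-\mu\|/\sigma<j$, then $D\le j\sigma/c$. Sum the last display over integers $j\ge1$, with $t=j$, $u=j-1$ and $\varepsilon=1/c$. The series converges, which proves the second claim.

For (5), let $v$ be a unit eigenvector for the eigenvalue $\sigma^2$, and put $\mu'=\mu+2\sigma v$. On $\{\|X-\mu\|<\sigma\}$ we have $\|X-\mu'\|\ge\sigma$ and

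$$\frac{dP_{\mu,\Sigma}}{dP_{\mu',\Sigma}}=\exp\{2-2\langle X-\mu,v\rangle/\sigma\}\le e^4 .$$

Now split $\{D\le\varepsilon\sigma\}$ according to whether $\|X-\mu\|<\sigma$. ∎

The next lemma shows that a rule which is short on $F$ must often miss a distant mean when the data fall near $F$. Transferring shortness between nearby distributions is a familiar device in the theory of adaptive intervals (Low, 1997). Here it is applied at all points of $F$ at once, by adding spherical noise to the data.

**Lemma 2.** *Let $C$ have level $1-\alpha$, and let $w=W(C,F)<\infty$. For all $\mu\in\mathbb R^p$, $\Sigma\in\mathcal S^*$ and $\varepsilon,\eta>0$,*

$$(1-\alpha-2\eta)\,P_{\mu,\Sigma}\big(D\le\varepsilon,\ \|X-\mu\|\ge(2+w/\eta^2)\varepsilon\big)\le\alpha .$$

*Proof.* Let $Q_{y,s}$ denote probability when $Y\sim\mathcal N_N(y,s^2I)$. Since $\Sigma+s^2I\in\mathcal S$,

$$\int Q_{y,s}(\mu\notin C)\,P_{\mu,\Sigma}(dy)=P_{\mu,\Sigma+s^2I}(\mu\notin C)\le\alpha.\tag{6}$$

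Take $s=\varepsilon/\eta$, and let $y$ belong to the event in the lemma. Choose $a\in F$ with $\|y-a\|<2\varepsilon$. Then $\|a-\mu\|>ws/\eta$.

Under $Q_{a,s}=P_{a,s^2I}$, the level condition and Markov's inequality show that, with probability at least $1-\alpha-\eta$, both $a\in C$ and $\operatorname{diam}C\le ws/\eta$. On that event $\mu\notin C$. The total variation distance between $Q_{y,s}$ and $Q_{a,s}$ is at most $\|y-a\|/(s\sqrt{2\pi})<\eta$. So the integrand in (6) is at least $1-\alpha-2\eta$ at $y$. ∎

In the next lemma $\Sigma$ is any nonnegative definite matrix, and $\Pi_V$ is the orthogonal projection onto $V$.

**Lemma 3.** *Let $\dim V=k\ge1$ and $0<\varepsilon\le1$.*

*(a) Suppose that $M_V(m)\le m^d$ for some $m\ge2$, and that $\Sigma-\tau^2\Pi_V$ is nonnegative definite, where $\tau>0$. Then for every $\mu$,*

$$P_{\mu,\Sigma}(D\le\varepsilon\tau)\le(2m)^k\varepsilon^{nk-d}.$$

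*(b) If $\Sigma$ has range $V$, then for some $K_3>0$ independent of $\varepsilon$,*

$$\sup_{\mu,\ r>0}P_{\mu,r^2\Sigma}(D\le\varepsilon r)\ge K_3\,\varepsilon^{\nu_V}.$$

*Proof.* (a) By (4) we may assume $0\le d\le k$. Write each error vector as a sum of independent parts with covariances $\Sigma-\tau^2\Pi_V$ and $\tau^2\Pi_V$, and condition on the first parts. Then $X=x+\tau Z_0$ and $U_i=u_i+\tau Z_i$, where the $Z_i$ are independent and standard normal on $V$. Writing $\varphi$ for the standard normal density, each event $\|U_i\|\le\varepsilon\tau$ has probability at most $(2\varepsilon\varphi(0))^k\le\varepsilon^k$.

Tile $x+V$ by a grid of cubes of side $\tau$ with a vertex at $x$. Choose $j\ge0$ with $m^{-j-1}<\varepsilon\le m^{-j}$. A point within $\varepsilon\tau$ of $F$ lies in an occupied subcube of side $\tau m^{-j}$. By (4), these fill a fraction at most

$$m^{-j(k-d)}\le m^k\varepsilon^{k-d}$$

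of each tile. The sum over tiles of the volume times the largest value of the density of $X$ is $(2\sum_{i\ge0}\varphi(i))^k\le2^k$. Hence $\operatorname{dist}(X,F)\le\varepsilon\tau$ has probability at most $(2m)^k\varepsilon^{k-d}$. Multiply the $n$ bounds.

(b) Let $m=\lceil2(1+\sqrt k)/\varepsilon\rceil$. Choose a $V$-cube with $M_V(m)\ge m^{d_V}$ occupied subcubes, and let $\mu$ be its center and $r$ its side. Every point of an occupied subcube is within $\varepsilon r/2$ of $F$.

Under $P_{\mu,r^2\Sigma}$, the density of $X$ on the cube is at least a constant times $r^{-k}$. So $\operatorname{dist}(X,F)\le\varepsilon r/2$ has probability at least a constant times $m^{d_V-k}$. The independent event $\sum\|U_i\|^2\le(\varepsilon r/2)^2$ has probability at least a constant times $\varepsilon^{(n-1)k}$. Together the two events imply $D\le\varepsilon r$. ∎

**Lemma 4.** *If $d>d_V$, there is an $m\ge2$ such that $M_{V'}(m)\le m^d$ for all subspaces $V'$ of the same dimension $k$ that are sufficiently close to $V$.*

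*Proof.* Choose $m_0$ with $M_V(m_0)<m_0^d$. By (4), some power $l$ of $m_0$ satisfies $2^kM_V(l)\le l^d$. Put $m=2l$.

If $V'$ is close to $V$, there is an orthogonal map $R$ with $RV'=V$ and $\|R-I\|\le1/(m\sqrt k)$. Apply $R$ about the center of a $V'$-cube of side $r$. This gives a $V$-cube and moves no point by more than $r/m$. The image of an occupied subcube of side $r/m$ is within $2r/m=r/l$ of $F$, so it lies in an occupied subcube of side $r/l$. Therefore $M_{V'}(m)\le2^kM_V(l)\le m^d$. ∎

We now assemble the proof of the theorem.

*Part (a).* Taking $K\ge4$, we may assume $\alpha\le1/4$. Let $w=W(C,F)$.

We first show that $w\ge1/8$. Take $a\in F$ and $z$ with $\|z-a\|=1/2$. The laws $P_{a,I}$ and $P_{z,I}$ differ by at most $1/5$ in total variation. So under $P_{a,I}$, the set $C$ contains both points with probability at least $1-2\alpha-1/5>1/4$, and $w\ge1/8$ follows.

Consequently $2+16w\le32w$. Apply Lemma 2 with $\eta=1/4$ and $\varepsilon=\sigma/(32w)$, and then use (5):

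$$G\Big(\frac1{32w}\Big)\le4(1+e^4)\,\alpha.\tag{7}$$

Set $c=w/(2\sqrt N)$. By (3), $W(B_c,F)\le w$. By Lemma 1 and (7), $B_c$ misses with probability at most $4(1+e^4)K_0(64\sqrt N)^N\alpha$.

*The decay of $G$.* Let $\Sigma_0\in\mathcal S^*$ have largest eigenvalue $1$, smallest positive eigenvalue $2\tau^2$, and range $V$ of dimension $k$. Choose any $\gamma=\gamma(\Sigma_0)<\nu_V$. For $\Sigma$ near $\Sigma_0$, the top $k$ eigenvalues exceed $\tau^2$ and their eigenvectors span a space near $V$. Lemmas 4 and 3(a), with $d=nk-\gamma$, then give

$$\sup_{\mu,\ t>0}P_{\mu,t^2\Sigma}(D\le\varepsilon t)=O(\varepsilon^\gamma)\qquad(\varepsilon\to0),$$

uniformly for $\Sigma$ in a neighborhood of $\Sigma_0$. The matrices in $\mathcal S^*$ with largest eigenvalue $1$ form a compact set. Thus $G(\varepsilon)=O(\varepsilon^{\gamma_*})$, where $\gamma_*$ is the least of finitely many of the chosen exponents.

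On the other hand, Lemma 3(b) bounds $G(\varepsilon)$ below by a multiple of $\varepsilon^{\nu_V}$ for each $V\in\mathcal V$, so $\gamma_*\le\nu$. If the infimum $\nu$ were not attained, every $\gamma(\Sigma_0)$ could be chosen larger than $\nu$, a contradiction. Hence it is attained. Choosing all the exponents equal to $\nu'<\nu$ gives

$$K_3\varepsilon^\nu\le G(\varepsilon)\le K_4\varepsilon^{\nu'}\qquad(0<\varepsilon\le1).\tag{8}$$

*Part (c).* The lower bound follows from (7) and (8). By Lemma 1 and (8), $B_c$ has level $1-\alpha$ when $c$ is a large enough multiple of $\alpha^{-1/\nu'}$. The upper bound and finiteness follow from (3).

*Part (b).* If $\nu=0$, then $n=1$ and some $V\in\mathcal V$, of dimension $k$, has $M_V(m)=m^k$ for all $m$. Fix $\Sigma_0\in\mathcal S^*$ with range $V$ and largest eigenvalue $1$.

Given $\delta>0$, choose $L$ with $P_{0,\Sigma_0}(\|X\|>L/2)\le\delta$, and then $m\ge(1+\sqrt k)L/\delta$. Take a $V$-cube all of whose $m^k$ subcubes are occupied. Let $\mu$ be its center and $r$ its side, and put $\sigma=r/L$ and $\Sigma=\sigma^2\Sigma_0$. Then $P_{\mu,\Sigma}(D\le\delta\sigma)\ge1-\delta$.

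Suppose a rule of level $1-\alpha$ had $W(C,F)=w<\infty$. For small $\eta$, Lemma 2 with $\varepsilon=\delta\sigma$ would give

$$(1-\alpha-2\eta)\Big[1-\delta-P\big(|Z|<(2+w/\eta^2)\delta\big)\Big]\le\alpha,$$

with $Z$ standard normal. Letting $\delta\to0$ and then $\eta\to0$ yields $\alpha\ge1/2$, a contradiction. ∎

**Corollary 1.** *In the spherical model,*

$$\nu=np-\dim_AF.$$

*In the unrestricted model, $\nu=n-\max_Vd_V$, with the maximum over all lines $V$. In the diagonal model the same formula holds with the maximum over the coordinate axes.*

*For $n=1$, therefore, $W_\alpha(F)$ is finite in these three models exactly when $F$ is, respectively, porous, porous along every line, or porous along every coordinate axis.*

**Proof.** The family $\mathcal V$ consists, respectively, of $\mathbb R^p$, of all nonzero subspaces, and of all nonzero coordinate subspaces. It remains to see that $V\subset V'$ implies $\nu_V\le\nu_{V'}$. By Lemma 3(b), $\sup_{\mu,r}P_{\mu,r^2\Pi_{V'}}(D\le\varepsilon r)$ is at least a multiple of $\varepsilon^{\nu_{V'}}$. By Lemma 3(a), applied to $V$ with $\tau=r$, it is $O(\varepsilon^\gamma)$ for every $\gamma<\nu_V$. ∎

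The case $n=p=1$ is Theorem 1(i). The condition for the unrestricted model is an all-scales version of the line porosity that Cohen (2025) introduced for the fractal uncertainty principle.

## 3 Some particular sets

When $F$ is a linear subspace and the model is spherical, Corollary 1 gives the usual residual degrees of freedom. The table lists $\nu$ for some other cases. Here $\mathcal C$ is the middle thirds Cantor set and $d=\log2/\log3$.

| $F$ | spherical | diagonal | unrestricted |
|---|---|---|---|
| a finite set | $np$ | $n$ | $n$ |
| $\mathcal C^p$ | $(n-d)p$ | $n-d$ | $n-d$ |
| $\mathbb R^p$ | $(n-1)p$ | $n-1$ | $n-1$ |
| the line $x_1=x_2$ in $\mathbb R^2$ | $2n-1$ | $n$ | $n-1$ |
| a circle in $\mathbb R^2$ | $2n-1$ | $n-1$ | $n-1$ |

The spherical column uses standard values of $\dim_A$. For the other columns, let $V$ be a line.

- For a finite set, or a line not parallel to $V$, the count $M_V(m)$ is bounded, so $d_V=0$.
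- If $F$ contains a line parallel to $V$, then $d_V=1$. The same holds for a circle, since a tangent segment of length $r$ stays within $O(r^2)$ of it.
- For $\mathcal C^p$, project onto a coordinate axis not perpendicular to $V$. This gives $M_V(m)=O(m^d)$, so $d_V\le d$. Equality holds along the axes, which contain copies of $\mathcal C$.

In particular, a single real observation can be used with the Cantor set, at a multiplier of about $\alpha^{-2.71}$. The integers and the set $\{1/j:j\ge1\}$ have Assouad dimension $1$, so for them no finite multiplier exists.

The exponent $\nu'$ in Theorem 2(c) cannot in general be replaced by $\nu$. Take $n=p=1$ and $F=\{10^j:j\in\mathbb Z\}$. The number of guesses between $\varepsilon\sigma$ and $\sigma$ is of order $\log(1/\varepsilon)$. Each contributes $O(\varepsilon)$ to $P(D\le\varepsilon\sigma)$, and this order is exact when $\mu=0$. The smaller guesses lie in $[0,\varepsilon\sigma]$ and the larger ones are more than $\sigma$ apart, so together they contribute $O(\varepsilon)$. Thus $G(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$ and $\nu=1$, while Lemma 1 and (7) give

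$$W_\alpha(F)\asymp\alpha^{-1}\log(1/\alpha).$$

The first row of the table conflicts with Theorem 3 of Portnoy (2017). That theorem asserts that $\{\|\mu\|\le c\|X\|\}$ with $c=3.85\,\alpha^{-1/p}$ has level $1-\alpha$ for arbitrary $\Sigma$. The assertion fails for $p\ge2$ and small $\alpha$, as can be checked directly. As $\Sigma\to\mu\mu^{\mathsf T}\ne0$, the probability of missing tends to

$$\Phi(1+1/c)-\Phi(1-1/c)\sim2\varphi(1)/c\qquad(c\to\infty).$$

For $p=10$ and $\alpha=0.05$ this is about $0.093$. Theorem 2 shows that no other rule achieves the exponent $1/p$ for arbitrary $\Sigma$. The exponent is correct in the spherical model, and the next section finds the best constant there.

## 4 Sharp constants

In this section the model is spherical. Let $\omega_N$ be the volume of the unit ball in $\mathbb R^N$, and let $\chi$ be the length of a standard normal vector in $\mathbb R^N$. Put

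$$h=\Big(\frac N{2\pi e}\Big)^{N/2},\qquad b=(\omega_Nh)^{1/N},\qquad\kappa_N=2b\,\mathbb E\chi .$$

In particular, $\kappa_1=4/(\pi\sqrt e)$. Maximizing over $\sigma$ shows that the density of $Y$ satisfies

$$f_{\mu,\sigma}(y)\le h\,\|y-\mu\|^{-N}.\tag{9}$$

**Theorem 3.** *Let $w:\mathbb R^p\to(0,\infty]$. There are rules $C_\alpha$ of level $1-\alpha$ with*

$$\limsup_{\alpha\to0}\alpha^{1/N}W(C_\alpha,\{a\})\le w(a)\quad\text{for every }a\in\mathbb R^p$$

*if and only if*

$$\sum_{a\in\mathbb R^p}\Big(\frac{\kappa_N}{w(a)}\Big)^N\le1.\tag{10}$$

*Moreover, $\alpha^{1/N}W_\alpha(F)\to\kappa_N(\#F)^{1/N}$ for every $F$.*

Condition (10) has the form of Kraft's inequality for code lengths. It says that, to first order, nothing improves on dividing $\alpha$ among countably many guesses by Bonferroni's inequality.

**Proof.** *Construction.* Let $\pi_a=(\kappa_N/w(a))^N$. When $\pi_a>0$, put $c_a=1+b(\alpha\pi_a)^{-1/N}$, and define

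$$C_\alpha=\bigcap_{a:\ \pi_a>0}\{z:\|z-a\|\le c_a\|Y-a\|\}.$$

The ball indexed by $a$ misses $\mu$ only if $\|Y-a\|<\|\mu-a\|/c_a$. In that case $\|Y-\mu\|\ge(1-1/c_a)\|\mu-a\|$. By (9), this event has probability at most $b^N(c_a-1)^{-N}=\alpha\pi_a$. So (10) gives level $1-\alpha$.

Also $W(C_\alpha,\{a\})\le2c_a\mathbb E\chi\sim w(a)\alpha^{-1/N}$. Equal weights on a finite set $F$ give the upper bound in the last assertion.

*Lower bound.* Take any rules $C_\alpha$ of level $1-\alpha$ and distinct points $a_1,\dots,a_\ell$. Write $W_i=W(C_\alpha,\{a_i\})$. Both remaining assertions follow from

$$\limsup_{\alpha\to0}\sum_{i=1}^\ell\Big(\frac{\kappa_N}{\alpha^{1/N}W_i}\Big)^N\le1.\tag{11}$$

Fix a unit vector $v\in\mathbb R^p$ and numbers $\eta\in(0,1)$ and $L>1$. Fix disjoint balls $H_i\subset\mathbb R^N$ with centers $a_i$ and common radius $\delta$. There is a $T$, independent of $\alpha$, such that

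$$f_{tv,\,|t|/\sqrt N}(y)\ge(1-\eta)h|t|^{-N}\qquad\big(|t|\ge T,\ y\in\textstyle\bigcup H_i\big).$$

Define $\rho_i(t)\in[0,\delta]$ by

$$\omega_N\rho_i(t)^N=\int_{H_i}P(tv\notin C_\alpha\mid Y=y)\,dy .$$

For $|t|\ge T$, the level condition at $\mu=tv$ gives

$$\sum_i\rho_i(t)^N\le(\beta|t|)^N,\qquad\beta=b^{-1}\Big(\frac\alpha{1-\eta}\Big)^{1/N}.$$

Put $q_i(t)=\max\{\eta,\ \rho_i(t)/(\beta|t|)\}$ and $r_i(t)=\beta|t|q_i(t)$. Then

$$r_i\ge\rho_i,\qquad\eta\le q_i\le1,\qquad\sum_iq_i^N\le1+\ell\eta^N.\tag{12}$$

The density $f_{a_i,\sigma}$ decreases with distance from $a_i$. Among functions with values in $[0,1]$ and a given integral, its integral is therefore largest against the indicator of a ball centered at $a_i$. Hence

$$P_{a_i,\sigma^2I}(tv\in C_\alpha)\ge P(\rho_i(t)<\sigma\chi\le\delta)\ge P(r_i(t)<\sigma\chi\le\delta).$$

The diameter of $C_\alpha$ is at least the measure of $\{t:tv\in C_\alpha\}$. With $J=\{T\le|t|\le LT\}$, Fubini's theorem, used as in Pratt (1961), gives

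$$\sigma W_i\ge\int_JP(r_i(t)<\sigma\chi\le\delta)\,dt .$$

Multiply by $\sigma^{-2}$ and integrate over $\eta^2\beta T\le\sigma\le\beta LT/\eta$. For small $\alpha$, we have $\delta/\sigma\ge1/\eta$ throughout this range. For each $t\in J$, (12) shows that $u=r_i(t)/\sigma$ runs over an interval containing $[\eta,1/\eta]$. Changing variables to $u$ yields

$$W_i\log(L/\eta^3)\ge g_\eta\int_J\frac{dt}{r_i(t)}=\frac{2g_\eta\log L}{\beta}\int_Jq_i^{-1}\,d\lambda .$$

Here $g_\eta=\int_\eta^{1/\eta}P(u<\chi\le1/\eta)\,du$, and $d\lambda=dt/(2|t|\log L)$ is a probability measure on $J$.

By Jensen's inequality, $(\int q_i^{-1}d\lambda)^{-N}\le\int q_i^N\,d\lambda$. Summing over $i$ and using (12), we obtain

$$\sum_i\Big(\frac{2g_\eta\log L}{\beta W_i\log(L/\eta^3)}\Big)^N\le1+\ell\eta^N .$$

Let $\alpha\to0$, then $L\to\infty$, and then $\eta\to0$. Since $g_\eta\to\mathbb E\chi$, this proves (11). ∎

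The case $N=1$ gives Theorem 1(ii).

## 5 Pointwise adaptation

Finally, take $n=1$ and any model, and drop uniformity over $F$. Call $C$ *consistent at $a$* if $\mathbb E_{a,\Sigma}\operatorname{diam}C\to0$ as $\Sigma\to0$ in $\mathcal S$. Part (b) below is analogous to Le Cam's (1953) theorem that superefficiency is confined to a null set.

**Theorem 4.** *(a) There is a rule of level $1-\alpha$ with $W(C,\{a\})<\infty$ for every $a\in F$ if and only if $F$ is a countable union of sets $F_j$ with $\nu(F_j)>0$.*

*(b) If a rule of level $1-\alpha$ is consistent at every point of $F$, then*

$$F\cap(x+V)\ \text{ is Lebesgue null in }x+V\qquad(x\in\mathbb R^p,\ V\in\mathcal V).\tag{13}$$

*Conversely, (13) implies that such a rule exists, provided that the model is spherical or $F$ is a countable union of compact sets.*

**Proof.** (a) Given $C$, put $F_j=\{a\in F:W(C,\{a\})\le j\}$. By Theorem 2(b), each nonempty $F_j$ has $\nu(F_j)>0$. Conversely, Theorem 2(c) provides for each $F_j$ a ball of level $1-2^{-j}\alpha$ with finite $W$ on $F_j$. Intersect these balls.

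(b) *Necessity.* Let $F'$ be the set of all $y$ with $\mathbb E_{y,j^{-2}I}\operatorname{diam}C\to0$ as $j\to\infty$. It is a Borel set containing $F$. Suppose that $F'\cap(x+V)$ has positive measure in $x+V$. Let $\mu$ be a density point of this set, and let $\Sigma_0\in\mathcal S^*$ have range $V$. Then

$$P_{\mu,t^2\Sigma_0}(X\in F'\setminus\{\mu\})\to1\qquad(t\to0).$$

For $y\in F'\setminus\{\mu\}$, coverage of $y$ and the shrinking diameter imply $\liminf_jP_{y,j^{-2}I}(\mu\notin C)\ge1-\alpha$. Identity (6) uses only the level of $C$. Applying Fatou's lemma to it, with $s=1/j$, gives

$$\alpha\ge(1-\alpha)\,P_{\mu,t^2\Sigma_0}(X\in F'\setminus\{\mu\}).$$

Letting $t\to0$ contradicts $\alpha<1/2$.

*Sufficiency.* We claim that for all $\rho,\eta>0$ there is an open set $O\supset F$ with

$$P_{\mu,\Sigma}(X\in O,\ \|X-\mu\|>\rho)\le\eta\qquad(\mu\in\mathbb R^p,\ \Sigma\in\mathcal S).\tag{14}$$

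In the spherical model $F$ is null, and by (9) any open $O\supset F$ of volume at most $\eta\rho^p/h$ will do.

In the other case, a union bound reduces the claim to compact $F$. Suppose that (14) fails for each of the sets $O=\{x:\operatorname{dist}(x,F)<1/j\}$, at parameters $(\mu_j,\Sigma_j)$. Since $\|X-\mu_j\|>\rho$ has probability above $\eta$, the $\sigma_j$ stay away from zero. Since $X$ lies in a fixed bounded set with probability above $\eta$, the $\sigma_j$ are bounded, and hence so are the $\mu_j$.

A subsequence therefore converges to some $(\mu,\Sigma)$ with $\Sigma\in\mathcal S^*$. Weak convergence gives $P_{\mu,\Sigma}(D\le\varepsilon)\ge\eta$ for every $\varepsilon>0$, because these events are closed. So $P_{\mu,\Sigma}(X\in F)\ge\eta$, contrary to (13). This proves the claim.

For $j\ge1$, let $O_j$ satisfy (14) with $\rho=1/j$ and $\eta=2^{-j-1}\alpha$. By Theorem 2(c) for the set $\{0\}$, there is a $c$ such that $\{z:\|z-X\|\le c\|X\|\}$ has level $1-\alpha/2$. Define

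$$C=\{z:\|z-X\|\le c\|X\|\}\ \cap\bigcap_{j:\ X\in O_j}\{z:\|z-X\|\le1/j\}.$$

A union bound shows that $C$ has level $1-\alpha$. For $a\in F$ and every $j$,

$$\mathbb E_{a,\Sigma}\operatorname{diam}C\le\frac2j+2c\,\mathbb E_{a,\Sigma}\big[\|X\|\,1\{X\notin O_j\}\big].$$

The last term tends to zero with $\Sigma$, because $O_j$ is a neighborhood of $a$. Thus $C$ is consistent at $a$. ∎

The case $p=1$ gives Theorem 1(iii). Part (a) also shows that one valid interval can have expected length $O(\sigma)$ at every rational mean. By Theorem 1(i), the implied constants must be unbounded over the rationals in every interval.

## References

Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one observation on the first stage. *Ann. Inst. Statist. Math.* 14, 229–235.

Blachman, N. M. and Machol, R. E. (1987). Confidence intervals based on one or more observations. *IEEE Trans. Inform. Theory* 33, 373–382.

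Cohen, A. (2025). Fractal uncertainty in higher dimensions. *Ann. of Math.* 202.

DasGupta, A. and Portnoy, S. (2024). Valid confidence intervals for $\mu,\sigma$ when there is only one observation available. *Sankhyā A*.

Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.* 44, 285–287.

Fraser, J. M. (2020). *Assouad Dimension and Fractal Geometry*. Cambridge University Press.

Gerard, D. (2026). Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007.

He, E. (2026). How many observations does a confidence interval need? arXiv:2612.40279.

Käenmäki, A., Lehrbäck, J. and Vuorinen, M. (2013). Dimensions, Whitney covers, and tubular neighborhoods. *Indiana Univ. Math. J.* 62. arXiv:1209.0629.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1, 277–330.

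Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Luukkainen, J. (1998). Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. *J. Korean Math. Soc.* 35, 23–76.

Portnoy, S. (2017). Some theorems on optimality of a single observation confidence interval for the mean of a normal distribution. arXiv:1702.05545, version of May 2018.

Portnoy, S. (2019). Invariance, optimality, and a 1-observation confidence interval for a normal mean. *Amer. Statist.* 73, 10–15.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Wall, M. M., Boen, J. and Tweedie, R. (2001). An effective confidence interval for the mean with samples of size one and two. *Amer. Statist.* 55, 102–105.

Wang, H. and Ramdas, A. (2023). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.
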